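# Limits to the superiority of network motifs: a sharp factor of two for tree-shaped gene networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Ott *et al.* (2005) observed that subgraphs shared by the most likely gene networks, called motifs, are more reliable than the single optimal network. We ask how large this advantage can be.

**Results:** We count false plus missing edges, in expectation over the posterior. For undirected spanning trees whose posterior factorizes over edges, the optimal network makes at most twice as many errors as any motif or other estimate. This holds for every data set, and the factor 2 is best possible. For forests and other matroid classes with factorizing posteriors we prove the factor 2.38. For trees we also bound the trade-off between sensitivity and specificity. In contrast, the ratio of errors can grow linearly with the number of genes. One parent per gene suffices for this if the score may distinguish Markov equivalent networks, and two parents suffice if it may not.

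## INTRODUCTION

Expression data rarely single out one network. Ott *et al.* (2005) therefore enumerate the $m$ best Bayesian networks and report a subgraph common to most of them. In their experiments these motifs had higher specificity and lower sensitivity than the optimal network. Averaging over the best networks was later studied by Tian *et al.* (2010).

The estimate with the fewest expected errors consists of the edges of posterior probability above $1/2$. It is known as the median or centroid estimate (Barbieri and Berger, 2004; Carvalho and Lawrence, 2008). By the triangle inequality, a random draw from the posterior makes at most twice as many errors, as in the nearest neighbour bound of Cover and Hart (1967). The most likely structure has no such general guarantee, and it can be far from the bulk of the posterior (Carvalho and Lawrence, 2008).

For trees, the optimal network is a maximum spanning tree (Chow and Liu, 1968), and edge probabilities have closed forms (Meilă and Jaakkola, 2006; Schwaller *et al.*, 2015). Existing guarantees for the optimal tree concern exact recovery or the fitted distribution, given enough samples (Tan *et al.*, 2011; Bresler and Karzand, 2020; Bhattacharyya *et al.*, 2021). Moharrami *et al.* (2025) compute its limiting fraction of correct edges in a planted random model. We know of no earlier comparison with the best possible estimate that holds for all data with a constant factor.

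We first show that this factor is exactly 2 for trees with factorizing posteriors, and at most 2.38 for matroids. We then bound what can be gained for trees by trading sensitivity against specificity. Finally, we turn to general scores. There the factor is unbounded, but it can be large only if fixing a single edge can move a constrained optimum far. Table 1 summarizes the bounds.

**Table 1.** Supremum of the ratio between the expected errors of the optimal network and of the best estimate, with $n$ the number of genes

| Model | Lower bound | Upper bound |
|---|---|---|
| Spanning trees, factorizing posterior | $2$ | $2$ |
| Matroids, factorizing posterior | $2$ | $2.38$ |
| $\ell$-stable rankings (Definition 3), $\ell\ge2$ | $\ell$ | $2\ell\log_2(4\ell)$ |
| One parent, decomposable score | $\Omega(n)$ | – |
| Two parents, decomposable and score equivalent | $\Omega(n)$ | – |

## METHODOLOGY

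Let $G$ be a set of $n\ge 2$ genes and $U$ a set of candidate edges. A model is a family $\mathcal N\subseteq 2^U$ of networks with a posterior distribution $\mu$. We treat the true network $X$ as a draw from $\mu$. A network $N^*$ of maximal probability is called optimal.

**DEFINITION 1.** For $M\subseteq U$, let
$$TP(M)=\mathbb E|M\cap X|,\qquad FP(M)=\mathbb E|M\setminus X|,\qquad FN(M)=\mathbb E|X\setminus M|,$$
and let $\mathrm{err}(M)=FP(M)+FN(M)=\mathbb E|M\triangle X|$.

Our upper bounds hold for every $M\subseteq U$. They therefore cover motifs for every $m$ and every threshold, as well as bootstrap and centroid estimates.

**DEFINITION 2.** In a *matroid model*, $\mathcal N$ is either the family of bases or the family of independent sets of a matroid on $U$, and
$$\mu(N)\propto w(N)=\prod_{e\in N}w_e$$
for weights $w_e>0$. A *tree model* is the case in which $\mathcal N$ consists of the spanning trees of a connected undirected simple graph $(G,U)$.

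A decomposable score has the form $\mathrm{score}(N)=\sum_g s(g,P^N(g))$, where $P^N(g)$ is the parent set of $g$. It defines a posterior proportional to $\exp(-\mathrm{score}(N))$. It is *score equivalent* if Markov equivalent networks receive equal scores, as with MDL and BDe. In that case $s(g,\emptyset)-s(g,\{h\})$ is symmetric in $g$ and $h$. Taking this quantity as $\ln w_{gh}$, the posterior on directed spanning trees induces a tree model, because each undirected tree has $n$ rootings.

Other matroid models are undirected forests, and networks that respect a given gene order and a bound on the number of parents. In both cases the posterior must factorize over edges.

We use two published results on matroids.

**(E)** (Greene, 1973) If $P,Q$ are bases and $Z\subseteq P$, there is $Z'\subseteq Q$ such that $(P\setminus Z)\cup Z'$ and $(Q\setminus Z')\cup Z$ are bases. Comparing sizes shows that $|Z'|=|Z|$ and that both unions are disjoint.

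**(L)** (Anari *et al.*, 2018, Theorem 4.2) The polynomial $\sum_{B}\prod_{e\in B}z_e$, summed over the bases $B$, is log-concave on the positive orthant.

To apply them to independent sets, we *pad* the matroid: for $D\ge|U|$, add $2D$ free elements and truncate to rank $D$. A basis of the padded matroid is an independent set $I$ together with any $D-|I|$ new elements.

### Reducing to the opposite estimate

For disjoint $A,B\subseteq U$, the networks that contain $A$ and avoid $B$ form a *subspace* $\mathcal S$, provided there are any. Its *free edges* are $F=U\setminus(A\cup B)$. Such subspaces are standard in ranked enumeration (Lawler, 1972). We write $\mu_{\mathcal S}$ and $\mathbb E_{\mathcal S}$ for conditioning on $X\in\mathcal S$.

**DEFINITION 3.** A *ranking* is a total order of $\mathcal N$ by non-increasing probability. Let $N_{\mathcal S}$ denote the first network of $\mathcal S$. For an integer $\ell\ge1$, the ranking is *$\ell$-stable* if, whenever fixing one edge splits a subspace into two nonempty parts, the first networks of the parts differ in at most $\ell$ edges.

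The first lemma is the familiar single-swap property (for trees, see Gabow, 1977).

**LEMMA 1.** *In a matroid model, every optimal network is first in some 2-stable ranking.*

**PROOF.** Slightly increase the weights inside $N^*$ and decrease those outside. Then perturb them by a much smaller amount so that all networks have distinct weights $w'$. Sorting by $w'$ gives a ranking that starts with $N^*$.

Let $P$ and $Q$ be the first networks of $\mathcal S$ with and without $e$. Apply (E) with $Z=\{e\}$, after padding if necessary. We obtain networks $P'$ and $Q'$ by moving $e$ from $P$ to $Q$ and at most one edge of $Q\setminus P$ the other way. Both contain $P\cap Q$ and are contained in $P\cup Q$, so both lie in $\mathcal S$.

Hence $w'(P')\le w'(Q)$ and $w'(Q')\le w'(P)$. Since $w'(P')w'(Q')=w'(P)w'(Q)$, both are equalities. Thus $Q=P'$. ∎

The next lemma shows that it is enough to compete with the estimate that contradicts the optimum on every free edge.

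**LEMMA 2.** *Let $N^*$ be first in an $\ell$-stable ranking, and let $C\ge\ell$. Suppose that every subspace of positive probability satisfies*
$$\mathbb E_{\mathcal S}|X\triangle N_{\mathcal S}|\le\frac{C}{C+1}\,|F|.\tag{1}$$
*Then $\mathrm{err}(N^*)\le C\,\mathrm{err}(M)$ for all $M\subseteq U$.*

**PROOF.** We show by induction on $|F|$ that
$$\mathbb E_{\mathcal S}|X\triangle N_{\mathcal S}|\le C\,\mathbb E_{\mathcal S}|(X\triangle M)\cap F|.\tag{2}$$

Suppose first that $M$ and $N_{\mathcal S}$ disagree on every edge of $F$. This includes the case $F=\emptyset$. Then $|(X\triangle M)\cap F|=|F|-|X\triangle N_{\mathcal S}|$, and (2) is equivalent to (1).

Otherwise they agree on some $e\in F$. Fixing $e$ splits $\mathcal S$ into a part $\mathcal S_0$ containing $N_{\mathcal S}$ and a remainder $\mathcal S_1$. The first network of $\mathcal S_0$ is $N_{\mathcal S}$, and $M$ is correct about $e$ on $\mathcal S_0$. By induction, (2) holds with both expectations taken over $\mathcal S_0$.

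On $\mathcal S_1$, the estimate $M$ is wrong about $e$. If $\mathcal S_1$ has positive probability, stability and induction give
$$
\begin{aligned}
\mathbb E_{\mathcal S_1}|X\triangle N_{\mathcal S}|
&\le \ell+\mathbb E_{\mathcal S_1}|X\triangle N_{\mathcal S_1}|\\
&\le C+C\,\mathbb E_{\mathcal S_1}|(X\triangle M)\cap(F\setminus\{e\})|\\
&=C\,\mathbb E_{\mathcal S_1}|(X\triangle M)\cap F|.
\end{aligned}
$$
Averaging over the two parts proves (2). The lemma is the case $F=U$. ∎

### The factor two for trees

In a subspace of a tree model, $X\cap F$ is a weighted random spanning tree of the multigraph obtained by contracting $A$ and deleting $B$. Let $r$ be the number of edges of such a tree. The following fact is standard (see Hough *et al.*, 2006).

**LEMMA 3.** *For $J\subseteq F$, the count $|X\cap J|$ is distributed under $\mu_{\mathcal S}$ as a sum of at most $\min(r,|J|)$ independent Bernoulli variables.*

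**PROOF.** Let $L$ be the weighted Laplacian with one row and the matching column removed. It is positive definite of order $r$. Let $L_J$ be the contribution of the edges in $J$. The matrix-tree theorem gives
$$\mathbb E_{\mathcal S}\,z^{|X\cap J|}=\frac{\det(L+(z-1)L_J)}{\det L}=\prod_i(1-q_i+q_iz),$$
where the $q_i$ are the eigenvalues of $L^{-1/2}L_JL^{-1/2}$. They lie in $[0,1]$ because $0\preceq L_J\preceq L$. At most $\min(r,|J|)$ of them are nonzero. ∎

**LEMMA 4.** *Every subspace of a tree model satisfies $\mathbb E_{\mathcal S}|X\triangle N_{\mathcal S}|\le\frac23|F|$.*

**PROOF.** Let $J=F\setminus N_{\mathcal S}$ and $Y=|X\cap J|$, so that $|X\triangle N_{\mathcal S}|=2Y$. Let $q_1,\dots,q_d$ be the Bernoulli parameters of $Y$. Since $r+|J|=|F|$, we have $d\le|F|/2$.

The event $Y=0$ is the event $X=N_{\mathcal S}$, so $\prod_i(1-q_i)=\mu_{\mathcal S}(N_{\mathcal S})>0$. No network of $\mathcal S$ is more likely than $N_{\mathcal S}$. Hence
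$$\prod_i(1+3q_i)=\mathbb E_{\mathcal S}\,2^{|X\triangle N_{\mathcal S}|}\le\mu_{\mathcal S}(N_{\mathcal S})\sum_{Z\subseteq F}2^{|Z|}=3^{|F|}\prod_i(1-q_i).$$
With $\psi(q)=\ln\frac{1+3q}{1-q}$, this reads $\sum_i\psi(q_i)\le|F|\ln3$.

The derivative $\psi'(q)=4/(1+2q-3q^2)$ is at most 4 on $[0,\frac23]$ and at least 4 on $[\frac23,1)$. So $4q-\psi(q)$ is largest at $q=\frac23$, where it equals $\frac83-2\ln3>0$. Therefore
$$4\,\mathbb E_{\mathcal S}Y=4\sum_iq_i\le|F|\ln3+\frac{|F|}{2}\Bigl(\frac83-2\ln3\Bigr)=\frac43|F|.\qquad∎$$

**THEOREM 1.** *In a tree model, every optimal network $N^*$ and every $M\subseteq U$ satisfy*
$$\mathrm{err}(N^*)\le2\,\mathrm{err}(M).$$
*No smaller constant holds for all tree models. This remains so if $M$ must be the set of edges common to the $m$ best networks for some $m$, or if $M$ must be a spanning tree.*

**PROOF.** The inequality follows from Lemmas 1, 2 and 4 with $C=\ell=2$.

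For motifs, take a tree $M$ on $n-1$ genes with edge weights $W>1$. Join the last gene to all others by edges of weight 1. The $m=n-1$ best networks each add one of these edges to $M$, and for $n\ge3$ their common part is $M$. As $W\to\infty$, the posterior becomes uniform on them. Thus $\mathrm{err}(M)\to1$ and $\mathrm{err}(N^*)\to2-2/(n-1)$.

For spanning trees, join genes $u$ and $v$ by $k+1$ internally disjoint paths. The first $k$ have two edges, of weight $W$ at $u$ and weight 1 at $v$. The last has $k$ edges of weight $1/W$. An optimal tree contains all edges of weight $W$, one edge of weight 1, and all but one edge of the last path. As $W\to\infty$, the posterior becomes uniform on these $k^2$ trees, and $\mathrm{err}(N^*)\to4-4/k$. The edges of weight $W$ and the whole last path form a spanning tree $M$ with $\mathrm{err}(M)\to2$. ∎

### Forests and other matroids

For general matroids we replace Lemma 3 by log-concavity. The argument adapts the entropy method of Anari *et al.* (2018); see also Anari *et al.* (2022). We write $H$ for Shannon entropy and $\eta(q)=-q\ln q-(1-q)\ln(1-q)$.

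**THEOREM 2.** *In a matroid model, every optimal network $N^*$ and every $M\subseteq U$ satisfy $\mathrm{err}(N^*)\le2.38\,\mathrm{err}(M)$.*

**PROOF.** By Lemmas 1 and 2, it suffices to prove (1) with $C=2.38$. A subspace is a matroid model on its free edges, given by a minor. So we may assume $F=U\neq\emptyset$ and $N_{\mathcal S}=N^*$.

The functions
$$f(z)=\mathbb E\prod_{e\in X}z_e,\qquad \bar f(z)=\mathbb E\prod_{e\notin X}z_e$$
are log-concave on the positive orthant. For bases, apply (L) to the matroid and its dual and rescale the variables. For independent sets, do the same with the padded matroid, set the new variables to 1 and divide by $\binom{2D}{D}$. The term of an independent set $I$ acquires the factor $\binom{2D}{D-|I|}/\binom{2D}{D}$, which tends to 1 as $D\to\infty$. Log-concavity passes to the limit.

Let $p_e=\Pr(e\in X)$. The tangent plane of $\ln f$ at $(1,\dots,1)$ gives $f(z)\le\exp\sum_ep_e(z_e-1)$ for all $z\ge0$. Take $z_e=1/p_e$ on $N^*$ and $z_e=0$ elsewhere, and keep only the term of $N^*$. This and the same argument for $\bar f$ give
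$$\frac{\mu(N^*)}{\prod_{e\in N^*}p_e}\le\exp\bigl(|N^*|-\mathbb E|X|\bigr),\qquad \frac{\mu(N^*)}{\prod_{e\notin N^*}(1-p_e)}\le\exp\bigl(\mathbb E|X|-|N^*|\bigr).$$
With $q_e=\Pr(e\in X\triangle N^*)<1$, their product is $\mu(N^*)^2\le\prod_e(1-q_e)$.

Optimality of $N^*$ and subadditivity of entropy give $-\ln\mu(N^*)\le H(X)\le\sum_e\eta(q_e)$. Hence the concave function $\varphi(q)=2\eta(q)+\ln(1-q)$ satisfies $\sum_e\varphi(q_e)\ge0$. By Jensen's inequality, $\varphi(\bar q)\ge0$ for the average $\bar q$ of the $q_e$.

Since $\varphi(0)=0$ and $\varphi(0.704)<-0.002$, concavity forces $\bar q<0.704<2.38/3.38$. This is (1). ∎

## EVALUATING SENSITIVITY AND SPECIFICITY

In this section the model is a tree model. Following Ott *et al.* (2005), the sensitivity of $M$ is $TP(M)/(n-1)$ and its specificity is $TP(M)/|M|$. For the optimal network both equal $t/(n-1)$, where $t=TP(N^*)$.

### Reliable motifs

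Since $FP(N^*)=FN(N^*)=n-1-t$, Theorem 1 can be restated as
$$TP(M)-FP(M)\le t.\tag{3}$$
In particular, a motif that is contained in $X$ with probability $\theta>1/2$ has at most $t/(2\theta-1)$ edges. This holds whether or not the motif is a subgraph of $N^*$. Thus a large reliable motif can exist only if the optimal tree itself has many correct edges.

### Weak data

Inequality (3) says nothing about estimates of specificity below $1/2$. The next theorem covers them.

**THEOREM 3.** *In a tree model, let $t=TP(N^*)$ for an optimal network $N^*$. Every set $M$ of $k$ edges satisfies*
$$\Pr(M\subseteq X)\le\frac{t^k}{k!}\qquad\text{and}\qquad TP(M)^2\le6.2\,k\,t.$$
*Thus the product of the sensitivity and the specificity of $M$ is at most 6.2 times the sensitivity of $N^*$.*

**PROOF.** For each tree $T\supseteq M$, use (E) to choose $Z\subseteq N^*$ with $|Z|=k$ such that $T'=(T\setminus M)\cup Z$ and $(N^*\setminus Z)\cup M$ are trees. Optimality of $N^*$ gives $w(M)\le w(Z)$, so $\mu(T)\le\mu(T')$. The pair $(T',Z)$ determines $T$. Therefore
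$$\Pr(M\subseteq X)\le\sum_{Z\subseteq N^*,\,|Z|=k}\Pr(Z\subseteq X)=\mathbb E\binom{|X\cap N^*|}{k}.$$
By Lemma 3, the right side is the $k$-th elementary symmetric function of nonnegative numbers with sum $t$. It is thus at most $t^k/k!$.

Apply this bound to all subsets of $M$. With Jensen's inequality,
$$5^{TP(M)}\le\mathbb E\,5^{|X\cap M|}=\sum_{Z\subseteq M}4^{|Z|}\Pr(Z\subseteq X)\le\sum_{j\ge0}\frac{(4kt)^j}{(j!)^2}\le\exp\bigl(4\sqrt{kt}\bigr).$$
The second claim follows from $16/(\ln5)^2<6.2$. ∎

Taking $M=U$ shows that $t\ge1/6.2$. Consequently $TP(M)\le6.2\sqrt{|M|}\;t$ for every $M$. The following example attains both this bound and the second inequality of Theorem 3 up to constant factors.

Take a clique on $a^2$ genes with weights 2, and divide it into $a$ groups of size $a$. For each group add a new gene, joined to its members by edges of weight 1. Let $M$ consist of these $a^2$ edges. Every tree has an edge at each new gene, so $TP(M)\ge a$.

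An optimal tree consists of $a^2-1$ clique edges and $a$ edges of $M$. The probability of an edge is its weight times the effective resistance between its ends (Lyons and Peres, 2016). For a clique edge this is at most $2/a^2$, its value in the clique alone. For an edge of $M$ it is at most $2/a$: spread a unit flow evenly from the new gene over its group, and collect it along direct clique edges. Hence $t\le4$, while $TP(M)\ge\sqrt{|M|}$.

## APPLICATION TO GENERAL GENE NETWORKS

### Stable optima

We now allow any model, for example directed acyclic graphs with an arbitrary score and with $U$ the set of ordered pairs of genes.

**LEMMA 5.** *In an $\ell$-stable ranking, the position of a network $N$ within a subspace $\mathcal S$ is at least $2^{|N\triangle N_{\mathcal S}|/\ell}$.*

**PROOF.** We use induction on $|\mathcal S|$. Let $d=|N\triangle N_{\mathcal S}|$, and assume $d>0$.

Fix the free edges one at a time to their values in $N$. At some step, $N$ becomes the first network of the current subspace. The previous first network $N'$ precedes $N$, and stability gives $|N\triangle N'|\le\ell$.

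Split $\mathcal S$ by an edge of $N\triangle N'$. If $N_{\mathcal S}$ lies in the part containing $N$, apply induction to that part.

Otherwise $N_{\mathcal S}$ is first in the part containing $N'$, and it differs from $N'$ in at least $d-\ell$ edges. By stability, the first network of the other part differs from $N$ in at least $d-\ell$ edges. By induction, each part contains at least $2^{d/\ell-1}$ networks that come no later than $N$. ∎

**THEOREM 4.** *If $N^*$ is first in an $\ell$-stable ranking, then $\mathrm{err}(N^*)\le2\ell\log_2(4\ell)\,\mathrm{err}(M)$ for all $M\subseteq U$.*

**PROOF.** We verify (1) for $C=2\ell\log_2(4\ell)$. Write $\mathbb E_{\mathcal S}|X\triangle N_{\mathcal S}|=x|F|$. We may assume $x|F|>0$, and $x<1$ because $N_{\mathcal S}$ has positive probability.

A network in position $i$ has conditional probability at most $1/i$. Lemma 5 and subadditivity of entropy therefore give
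$$\frac{x|F|\ln2}{\ell}\le H(\mu_{\mathcal S})\le|F|\,\eta(x).$$
For $R=x/(1-x)$ it follows that
$$\frac{\ln2}{\ell}\le\frac{\eta(x)}{x}=\ln\Bigl(1+\frac1R\Bigr)+\frac{\ln(1+R)}{R}\le\frac{1+\ln(1+R)}{R}.$$
The right side decreases in $R$. At $R=C$ it is less than $(\ln2)/\ell$, since $1+\ln(1+C)\le1+\ln(5\ell^2)<\ln(16\ell^2)$. Thus $R<C$, which gives (1). ∎

The theorem also applies when the posterior is replaced by the uniform distribution on the $m$ best networks, which is the distribution underlying edge counts. For matroid models it then gives the factor 12, for every $m$.

For $\ell\ge2$, no factor below $\ell$ is possible. Let one gene have as parents either a fixed set of $\ell-1$ genes or one of $k$ further genes. Make these $k+1$ networks equally likely, and rank the former first. Any two differ in at most $\ell$ edges. As $k\to\infty$, we have $\mathrm{err}(N^*)\to\ell$ and $\mathrm{err}(\emptyset)\to1$.

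### Unbounded superiority of motifs

In the last theorem, errors are counted after discarding edge directions, so a reversed edge is not penalized. A score of $+\infty$ forbids a parent set.

**THEOREM 5.** *In each of the following cases there is a decomposable score with a unique optimal network $N^*$ and a motif $M$ such that $\mathrm{err}(M)<5$. The motif is contained in all of the $m$ best networks except $N^*$.*

1. *For $n\ge5$ and $m=n-1$: each gene has at most one parent, and $\mathrm{err}(N^*)>2n-8$.*
2. *For $k\ge3$, $n=4k-3$ and $m=k+1$: each gene has at most two parents, the score is score equivalent, and $\mathrm{err}(N^*)>(n-9)/2$.*

**PROOF.** Let $K$ be large. All parent sets not listed are forbidden.

*Case 1.* On the genes $1,\dots,n$ set
$$
\begin{aligned}
&s(1,\{h\})=0\quad(3\le h\le n), && s(1,\emptyset)=K,\\
&s(g,\{g+2\})=0, && s(g,\{g-1\})=K\quad(2\le g\le n-2),\\
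&s(n-1,\{n-2\})=0,\\
&s(n,\emptyset)=0, && s(n,\{n-1\})=-(n-2)K-\ln2.
\end{aligned}
$$
If gene $n$ has a parent, acyclicity forces the choices of $n-2,n-3,\dots,1$ in turn. The result is the path $N^*=1\to2\to\dots\to n$, of score $-\ln2$.

Otherwise the score is at least $K$, except for $n-2$ networks of score 0 that differ only in the parent of gene 1. These are acyclic, as the order $n,n-2,n-1,n-3,n-4,\dots,1$ shows. Let $M$ be their common part. Each of them shares only the undirected edge $\{n-2,n-1\}$ with $N^*$.

As $K\to\infty$, the probability of $N^*$ tends to $2/n$, and that of each network of score 0 to $1/n$. Hence
$$\mathrm{err}(N^*)\to\frac{2(n-2)^2}{n}>2n-8,\qquad \mathrm{err}(M)\to\frac{(n-2)+2(2n-5)}{n}<5.$$

*Case 2.* The genes are $x_1,\dots,x_k$, $y_2,\dots,y_k$, $z_2,\dots,z_{k-1}$ and $k$ copies of $z_1$. For $i\ge2$, gene $x_i$ may take the *left pair* of parents $\{x_{i-1},y_i\}$. For $i<k$ it may take a *right pair* $\{x_{i+1},z_i\}$, where $x_1$ may use any copy of $z_1$.

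Each pair scores $-3K$, with two exceptions: the left pair of $x_k$ scores $-2K$, and the left pair of $x_2$ scores $-4K-\ln2$. The undirected edges used by the pairs form a tree. Every gene may also have no parent, at score 0, or one neighbour in this tree as its parent, at score $K$.

A network has finite score exactly when its skeleton lies in this tree and all its v-structures are listed pairs. Its score is then determined by its number of edges and its v-structures. Markov equivalent networks have the same skeleton and v-structures (Verma and Pearl, 1990), so the score is score equivalent.

A right pair at $x_i$ and a left pair at $x_{i+1}$ would form a cycle. So a network has at most $k-1$ pairs. If it has exactly $k-1$, there is an index $j$ with right pairs at all $i<j$ and left pairs at all $i>j$. Relative to $-3(k-1)K$, the pairs then score $-\ln2$ for $j=1$, score $K$ for $1<j<k$, and score 0 for $j=k$. With fewer pairs the relative score is at least $2K-\ln2$. Each edge outside the pairs adds $K$.

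As $K\to\infty$, the posterior therefore concentrates on the network $N^*$ of all left pairs, with probability $2/(k+2)$, and on the $k$ networks of all right pairs, with probability $1/(k+2)$ each. Let $M$ be the common part of the latter. Then
$$\mathrm{err}(N^*)\to\frac{2k(k-1)}{k+2}>2k-6=\frac{n-9}{2},\qquad \mathrm{err}(M)\to\frac{k+2(2k-3)}{k+2}<5.$$

In both cases the strict inequalities hold for all sufficiently large finite $K$. ∎

## DISCUSSION AND CONCLUSION

The possible superiority of motifs depends on the class of networks. For trees with a factorizing posterior, no method can do better than halve the expected errors of the optimal network, and motifs come arbitrarily close to doing so on suitable instances. With general decomposable scores, or with a second parent, a motif can make fewer than five expected errors while the optimal network makes linearly many.

The networks estimated by Ott *et al.* (2005) are not restricted to trees, so Theorem 1 does not limit their experimental results. Theorem 5 shows that their method admits an unbounded gain, and Theorem 4 shows that a large gain in directed edges requires unstable optima. All our expectations are taken over the posterior. They describe actual errors only to the extent that the model and prior are correct.

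We leave open whether the factor 2 holds for all matroid models, and whether the logarithm in Theorem 4 can be removed. By Lemmas 1 and 2, the first question is equivalent to the bound of Lemma 4 for every matroid model.
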